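# Inference in high-dimensional weak instrumental variable regression models without mean independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson–Rubin tests for many weak instruments are usually justified conditionally on the instruments, which requires $\mathbb E(\varepsilon\mid Z)=0$. The ridge-free test of Ding, Guo, Shi and Wang needs only $\mathbb E(Z\varepsilon)=0$, but it can lose all its power when the instruments are correlated. We determine what covariance-weighted tests can achieve under the weaker condition. We assume $n$ i.i.d. observations, $K$ instruments whose linear combinations have equivalent moments of all orders, nondegenerate errors with bounded moments, and a penalty that keeps the Gram matrix stably invertible.

For diverging $K$ with $\limsup K/n<1$, the jackknifed test has correct asymptotic size throughout this class if and only if $K=o(n^{2/3})$. For $K$ proportional to $n$, its size can tend to one, with or without a ridge penalty of order $n$. We then show that a leave-two-out statistic is invariant under sign changes of the errors up to $O(n^{-1/2})$ in a smooth metric, uniformly in $K$ and in the covariance matrix. This gives a tuning-free test with asymptotically exact size for any number of instruments. In Gaussian models with $K\to\infty$ and $K/n\to\gamma<1$, the unpenalized version attains the maximin power bound over all tests.

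## 1 Introduction

Instrumental variables (IVs) identify a structural coefficient through their orthogonality to the structural error. In many applications the IVs are numerous and individually weak. Inference then often relies on the Anderson–Rubin (AR) test (Anderson and Rubin, 1949), whose size does not depend on the strength of the first stage.

The theory of this test has advanced in three stages. With moderately many IVs, Andrews and Stock (2007) and Newey and Windmeijer (2009) require $K^3/n\to0$. With $K$ proportional to $n$, Anatolyev and Gospodinov (2011) treat homoskedastic errors, while Crudu et al. (2021) and Mikusheva and Sun (2022) allow heteroskedasticity by jackknifing. For $K>n$, Dovì et al. (2024) propose the ridge-regularized jackknifed test (RJAR), and Lim et al. (2024) develop a bootstrap version that also covers fixed $K$.

Ding et al. (2025) argue that ridge-regularization is unnecessary. Their JAR test replaces the inverse Gram matrix by the identity, and they combine it with the Sup Score test of Belloni et al. (2012). Related tests are now available for clustered data (Huo et al., 2026) and time series (Ding et al., 2026). Their argument emphasizes simplicity, but their model also differs in substance. The jackknife papers treat the IVs as fixed and hence require *mean independence*, $\mathbb E(\varepsilon\mid Z)=0$. Ding et al. assume only *orthogonality*, $\mathbb E(Z\varepsilon)=0$.

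The distinction matters for a common way of generating many IVs. Interacting a centered randomized variable with covariates preserves orthogonality. It need not preserve mean independence if the error depends on those covariates. On the other hand, identity weights can miss a relevant contrast between correlated IVs. This raises two questions. Do the existing weighted tests remain valid under orthogonality? If not, must their power be given up?

Under the conditions of Section 3.1, we answer both questions.

- **The existing tests have a sharp validity boundary.** Without a penalty, the jackknifed test is valid exactly when $K=o(n^{2/3})$. For isotropic IVs with $K\to\infty$, $K=o(n^2)$ and penalty $\lambda\gtrsim K$, the boundary for RJAR is $nK^{3/2}=o\{(n+\lambda)^2\}$. A randomized variable interacted with Gaussian covariates produces the failure.
- **Leave-two-out weights remove this boundary.** The resulting statistic can be calibrated by random signs, although the errors need be neither symmetric nor conditionally centered. The dimension $K$ may be fixed or grow at any rate.
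- **The correction costs no local power in Gaussian designs.** When the effective rank diverges and the penalty keeps the leverage of bounded order, the new statistic is asymptotically equivalent to RJAR. For $K/n\to\gamma<1$, its unpenalized version is asymptotically maximin among all tests.

Several ingredients have precedents. Leave-out constructions appear in Angrist et al. (1999) and Anatolyev and Sølvsten (2023), and Park and Ayyala (2013) leave out two observations when estimating a diagonal weight matrix. The bias caused by inverting a Gram matrix is studied by Newey and Robins (2018) and, for misspecified regression, by Chang et al. (2023). Wang and Xu (2022) use random signs for an unweighted quadratic statistic. Sample splitting also gives tests that need only orthogonality, at a constant-factor loss in signal-to-noise ratio (Kim and Ramdas, 2024). Here each observation enters the scores and almost all the inverse Gram matrices, so conditioning on the weights does not help. We use Lindeberg's replacement method, a counting argument adapted from Erdős et al. (2013), and a parity argument for the terms that counting alone cannot control.

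Section 2 introduces the procedures, Section 3 states the theory, and Section 4 concludes. All proofs are in the Supplementary Material.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The positive semidefinite order is $\preceq$. The standard normal distribution function is $\Phi$, with upper $\alpha$-quantile $z(\alpha)$. Gaussian vectors are centered. Limits are taken as $n\to\infty$, and $K$, $\lambda$ and the distribution of the data may depend on $n$.

## 2 Inference procedures

We observe i.i.d. copies $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, from
$$
Y=X\beta+\varepsilon,\qquad X=Z^\top\Pi+v,\qquad \mathbb E(Z\varepsilon)=\mathbb E(Zv)=0, \tag{2.1}
$$
where $Z\in\mathbb R^K$ and $\Sigma=\mathbb E(ZZ^\top)$ is nonsingular. Neither error is assumed to have conditional mean zero. We test $H_0:\beta=\beta_0$.

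Let $e_i=Y_i-X_i\beta_0$, and let $\mathbf Z$ be the $n\times K$ matrix of IVs. For a symmetric array $\Theta$, put
$$
Q^\Theta=\sum_{i\ne j}\Theta_{ij}e_ie_j,\qquad \widehat V^\Theta=2\sum_{i\ne j}\Theta_{ij}^2e_i^2e_j^2 .
$$
The statistic of Ding et al. (2025) is $Q^\Theta/(\widehat V^\Theta)^{1/2}$ with $\Theta_{ij}=Z_i^\top Z_j$. That of Dovì et al. (2024) is
$$
\mathrm{RJAR}_n=\frac{Q^P}{(\widehat V^P)^{1/2}},\qquad P=\mathbf Z(\mathbf Z^\top\mathbf Z+\lambda I)^{-1}\mathbf Z^\top .
$$
We call the case $\lambda=0$ the jackknifed test. It has the numerator used by Mikusheva and Sun (2022).

Orthogonality centers $\Theta_{ij}e_ie_j$ when $\Theta_{ij}$ is linear in $Z_i$. The weight $P_{ij}$ is not linear in $Z_i$, because $Z_i$ also appears in the inverse. We therefore use
$$
L_{ij}=Z_i^\top\Big(\lambda I+\sum_{l\ne i,j}Z_lZ_l^\top\Big)^{-1}Z_j
=\frac{P_{ij}}{(1-P_{ii})(1-P_{jj})-P_{ij}^2}. \tag{2.2}
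$$
The second expression follows from the Woodbury identity and shows that one matrix inversion suffices. A statistic is set to zero if a required inverse does not exist or its denominator vanishes. The leave-two-out AR statistic is
$$
\mathrm{LAR}_n=\frac{Q^L}{(\widehat V^L)^{1/2}}. \tag{2.3}
$$
As $\lambda\to\infty$, it converges to the statistic of Ding et al.

For $s\in\{-1,1\}^n$, let $Q(s)=\sum_{i\ne j}s_is_jL_{ij}e_ie_j$. With $s$ uniform and independent of the data, define
$$
p_L=\Pr\{Q(s)\ge Q^L\mid\text{data}\}. \tag{2.4}
$$
The sign-change test rejects when $p_L\le\alpha$. When the effective rank of the IVs diverges, one may instead reject when $\mathrm{LAR}_n\ge z(\alpha)$. A tuning-free choice of penalty is $\hat\lambda=\operatorname{tr}(\mathbf Z^\top\mathbf Z)/n$.

## 3 Theoretical results

Section 3.1 gives the assumptions. Section 3.2 treats the null distribution of the new statistic, Section 3.3 that of the existing statistics, and Section 3.4 the power.

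### 3.1 Assumptions

Write $e=Z^\top\zeta+u$, where $\zeta=\Pi(\beta-\beta_0)$ and $u=\varepsilon+(\beta-\beta_0)v$. Then $\mathbb E(Zu)=0$, and $e=u=\varepsilon$ under $H_0$. The constants below do not depend on $n$.

**Assumption 3.1.**

(i) For each $p\ge2$ there is $c_p$ such that $\|u\|_p\le c_p$ and $\|t^\top Z\|_p\le c_p\|t^\top Z\|_2$ for all $t\in\mathbb R^K$.

(ii) $\Omega:=\mathbb E(u^2ZZ^\top)\succeq c_0\Sigma$ for some $c_0>0$.

**Assumption 3.2.** The penalty $\lambda\ge0$ is nonrandom. With $n'=n-\lfloor\sqrt n\rfloor$ and some $c_0>0$,
$$
\Pr\Big\{\lambda I+\sum_{i\le n'}Z_iZ_i^\top\succeq c_0(\lambda I+n\Sigma)\Big\}\ge1-c_0^{-1}e^{-c_0n}.
$$

The condition on $Z$ in Assumption 3.1 holds if $\Sigma^{-1/2}Z$ is uniformly sub-Gaussian. It is preserved by taking all interactions between two independent vectors that satisfy it. It requires neither independent coordinates nor concentration of $\|Z\|$, but it excludes dummies for many rare categories. The next result gives primitive conditions for Assumption 3.2.

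**Proposition 3.1.** *Let Assumption 3.1(i) hold, and let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the eigenvalues of $\Sigma$. There is $\gamma_0>0$, depending only on $c_4$, such that Assumption 3.2 holds whenever $\lambda\ge c\sum_{k>\gamma_0n}\varsigma_k$ for a fixed $c>0$. In particular, it holds for all $\lambda\ge0$ if $K\le\gamma_0n$, and for all $K$ if $\lambda\ge c\operatorname{tr}\Sigma$. It also holds for all $\lambda\ge0$ if $Z$ is Gaussian and $\limsup K/n<1$.*

The results are expressed through
$$
A=n\Sigma(n\Sigma+\lambda I)^{-1},\qquad \sigma_n=\|A\|_F,\qquad \eta_n=\frac{\|A\|}{\|A\|_F},\qquad \tau_n=\frac{\operatorname{tr}A}{n}.
$$
Here $\sigma_n$ is the scale of $Q^L$, $\eta_n^{-2}$ is an effective rank, and $\tau_n$ measures leverage. As $\lambda\to\infty$, the condition $\eta_n\to0$ becomes the trace condition in Assumption 3.2 of Ding et al. (2025).

### 3.2 Theoretical results for the leave-two-out test

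If the errors were conditionally symmetric, changing their signs would not alter the distribution of the data. Our main theorem shows that orthogonality alone gives almost the same invariance for the leave-two-out statistic. Products of sign vectors are taken coordinatewise.

**Theorem 3.1.** *Suppose that $H_0$ and Assumptions 3.1–3.2 hold. Let $f:\mathbb R^B\to\mathbb R$ and its partial derivatives up to order five be bounded by one. Then, for all $s^1,\dots,s^B,t\in\{-1,1\}^n$,*
$$
\left|\mathbb Ef\Big(\frac{Q(s^1)}{\sigma_n},\dots,\frac{Q(s^B)}{\sigma_n}\Big)-\mathbb Ef\Big(\frac{Q(ts^1)}{\sigma_n},\dots,\frac{Q(ts^B)}{\sigma_n}\Big)\right|\le\frac C{\sqrt n}.
$$
*The constant $C$ depends only on $B$ and the constants in the assumptions.*

**Theorem 3.2.** *Under $H_0$ and Assumptions 3.1–3.2, $\Pr(p_L\le\alpha)\to\alpha$ for every $\alpha\in(0,1)$. If also $\eta_n\to0$, then $\mathrm{LAR}_n\xrightarrow{d}N(0,1)$.*

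**Corollary 3.1.** *Under $H_0$ and Assumption 3.1 alone, the conclusions of Theorem 3.2 hold for the penalty $\hat\lambda=\operatorname{tr}(\mathbf Z^\top\mathbf Z)/n$, with $\eta_n$ evaluated at $\lambda=\operatorname{tr}\Sigma$.*

For the sign-change test, Corollary 3.1 restricts neither $K$ nor the eigenvalues of $\Sigma$. It thus provides the dimension-agnostic procedure that Ding et al. (2025) list as an open direction, under their orthogonality condition.

### 3.3 Theoretical results for the jackknifed and ridge-regularized tests

The validity of RJAR is governed by
$$
\Delta_n=n\tau_n^2\eta_n .
$$
This equals $K^{3/2}/n$ when $\lambda=0$, and $nK^{3/2}/(n+\lambda)^2$ when $\Sigma=I$.

**Theorem 3.3.** *Suppose that $H_0$ and Assumptions 3.1–3.2 hold. If $\tau_n\to0$ and $\Delta_n\to0$, then $\mathrm{RJAR}_n-\mathrm{LAR}_n=o_P(1)$.*

To see that the condition on $\Delta_n$ is needed, let $W\sim N(0,I_K)$ be covariates. Let $\xi$ be an independent, standardized treatment assignment, equal to $\sqrt2$ with probability $1/3$ and to $-1/\sqrt2$ otherwise. Set
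$$
Z=\xi W,\qquad \varepsilon=W_1 . \tag{3.1}
$$
Then $\mathbb E(Z\varepsilon)=0$, $\Sigma=I$, and Assumption 3.1 holds. Both $Z$ and $\varepsilon$ are sub-Gaussian.

**Theorem 3.4.** *Let $K\to\infty$ and $K=o(n^2)$, and let $\lambda$ be nonrandom. Suppose that $\limsup K/n<1$ or $\liminf\lambda/K>0$. In design (3.1), Assumption 3.2 holds, and under $H_0$:*

*(i) if $\liminf\Delta_n>0$, then $\liminf\Pr\{\mathrm{RJAR}_n\ge z(\alpha)\}>\alpha$;*

*(ii) if $\Delta_n\to\infty$, then $\Pr\{\mathrm{RJAR}_n\ge z(\alpha)\}\to1$.*

*When $K\asymp n$, the conclusion of (ii) also holds for every data-dependent penalty $\tilde\lambda$ with $\log(\tilde\lambda/n)=O_P(1)$.*

**Corollary 3.2.** *Let $K$ and the nonrandom penalty $\lambda$ be as in Theorem 3.4. The RJAR test has limiting size $\alpha$ along every sequence of null distributions satisfying $\Sigma=I$ and Assumptions 3.1–3.2 if and only if*
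$$
nK^{3/2}=o\{(n+\lambda)^2\}.
$$
*For $\lambda=0$, the restriction $\Sigma=I$ can be dropped, and the condition is $K=o(n^{2/3})$.*

Within this range, once $K\gtrsim n^{2/3}$, validity requires $\lambda/n\to\infty$. The penalty must then dominate the population Gram matrix, as it does in the ridge-free limit.

### 3.4 Theoretical results for power

Put
$$
m=\mathbb E(Ze)=\Sigma\zeta,\qquad \psi_n=\zeta^\top\Sigma\zeta,\qquad \delta_n=n^2m^\top(n\Sigma+\lambda I)^{-1}m .
$$

**Theorem 3.5.** *Suppose that Assumptions 3.1–3.2 hold and $\psi_n=O(1)$.*

*(i) If $\delta_n/\sigma_n\to\infty$, then $\mathrm{LAR}_n\to\infty$ and $p_L\to0$ in probability.*

*(ii) If $\delta_n=O(\sigma_n)$, $\psi_n\to0$ and $\eta_n\to0$, then*
$$
\mathrm{LAR}_n-\frac{n^2m^\top(\mathbf Z^\top\mathbf Z+\lambda I)^{-1}m}{(\widehat V^L)^{1/2}}\xrightarrow{d}N(0,1).
$$

*(iii) In addition to the conditions of (ii), suppose that $Z$ is Gaussian, $u$ is centered and independent of $Z$, and $\tau_n=O(1)$. Then $\mathrm{RJAR}_n-\mathrm{LAR}_n=o_P(1)$.*

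For $\lambda=0$, part (i) requires $n\zeta^\top\Sigma\zeta/\sqrt K\to\infty$, whatever the conditioning of $\Sigma$. This is the threshold that Mikusheva and Sun (2022) obtain under mean independence.

The constant is also optimal. Fix $\beta_1\ne\beta_0$ and $\mu>0$. Call (2.1) a Gaussian model if $(Z,\varepsilon,v)$ is jointly Gaussian. Let $\mathcal G_n(\mu)$ consist of the Gaussian models with arbitrary $\Sigma$, $\beta=\beta_1$, $\operatorname{Var}(u)=1$ and $|n\psi_n/\sqrt K-\mu|\le K^{-1/4}$.

**Theorem 3.6.** *Let $K\to\infty$, $K/n\to\gamma\in[0,1)$ and $\lambda=0$. Uniformly over $\mathcal G_n(\mu)$,*
$$
\Pr\{\mathrm{LAR}_n\ge z(\alpha)\}\to\Phi\Big\{-z(\alpha)+\mu\sqrt{(1-\gamma)/2}\Big\}. \tag{3.2}
$$
*For any tests whose asymptotic level is $\alpha$ uniformly over Gaussian null models, the limit superior of the worst-case power over $\mathcal G_n(\mu)$ is at most the right side of (3.2).*

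Thus knowing that the errors are Gaussian and independent of the IVs does not improve the maximin power.

The ridge-free test has no such guarantee. Let $Z^\top\zeta$ be proportional to the standardized difference of two unit-variance IVs, with all other IVs independent of them. As the correlation of the pair tends to one with $n$ fixed, $(Z,e)$ converges in law to a pair of independent variables. The worst-case power of that test over $\mathcal G_n(\mu)$ is therefore no larger than its rejection probability under this limiting null distribution.

## 4 Conclusions and discussions

Mean independence is a substantive assumption for jackknifed AR tests once $K$ reaches order $n^{2/3}$. Identity weights avoid it at a possibly complete loss of power. Leave-two-out weights avoid it while retaining the local power of covariance weighting in Gaussian designs.

The results assume independent observations and no estimated exogenous controls. They do not cover interactions with many rare categories, for which moment equivalence fails. The power results concern nonrandom penalties, and maximin optimality is proved only for $K/n\to\gamma<1$. The paper reports no simulations. Extensions to many controls and to dependent data would be useful.

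## Supplementary Material

### A.1 Proof of Proposition 3.1

We use a standard truncation argument; compare Koltchinskii and Mendelson (2015). Put $x=(\gamma_0n)^{-1}\sum_{k>\gamma_0n}\varsigma_k$, so that $\operatorname{tr}\{\Sigma(\Sigma+xI)^{-1}\}\le2\gamma_0n$. Let $R=2c_4^2$ and $\chi(y)=\min(y^2,R^2)$. If $t^\top(\Sigma+xI)t=1$, then $\mathbb E\chi(t^\top Z)\ge t^\top\Sigma t-1/4$.

By symmetrization and contraction, the supremum over such $t$ satisfies
$$
\mathbb E\sup_t\Big\{\mathbb E\chi(t^\top Z)-\frac1{n'}\sum_{i\le n'}\chi(t^\top Z_i)\Big\}\le4R\sqrt{2\gamma_0n/n'}\le\frac18
$$
when $\gamma_0$ is small. By the bounded differences inequality, the supremum exceeds $1/4$ with exponentially small probability. Otherwise,
$$
\frac1{n'}\sum_{i\le n'}Z_iZ_i^\top+xI\succeq\frac12(\Sigma+xI).
$$
Since $\lambda\ge c\gamma_0nx$, Assumption 3.2 follows.

For the Gaussian case, the smallest singular value of a standard Gaussian $n'\times K$ matrix is at least $\sqrt{n'}-\sqrt K-y$ with probability at least $1-e^{-y^2/2}$ (Davidson and Szarek, 2001). Take $y$ to be a small multiple of $\sqrt n$. ∎

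### A.2 Conventions and auxiliary lemmas

We drop the subscript $n$ and put
$$
\theta=\sigma/n,\qquad \rho=\min(\theta,n^{-1/2}),\qquad \Sigma_\lambda=\lambda I+n\Sigma .
$$
Write $F\prec x$ if $\|F\|_p\le C_px$ for every $p$. By Hölder's inequality, such bounds may be multiplied. The index sets $S,T,U$ below have bounded size, on which constants may depend. Let $O_i=(Z_i,e_i)$, and let $\mathbb E_i$ integrate over $O_i$ only.

To avoid questions of integrability, we work with
$$
G_S=\Big(\lambda I+n^{-10}\Sigma_\lambda+\sum_{l\notin S}Z_lZ_l^\top\Big)^{-1},\qquad \Gamma_S=\Sigma^{1/2}G_S\Sigma^{1/2},
$$
and define $L$ and $P$ with the same extra penalty. Its effect is shown to be negligible after Lemma A.1.

The norm of $\Sigma_\lambda^{1/2}G_S\Sigma_\lambda^{1/2}$ is always at most $n^{10}$, and it is at most $1/c_0$ outside an exponentially unlikely event. It is therefore $\prec1$. Together with operator convexity of the inverse, this gives
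$$
\|\Gamma_S\|\prec\eta\theta\le\frac1n,\quad \|\Gamma_S\|_F\prec\theta,\quad \operatorname{tr}\Gamma_S\prec\tau,\quad \mathbb EG_S\succeq\frac{\Sigma_\lambda^{-1}}{1+n^{-10}}. \tag{A.1}
$$

Given $S$ and $a,b\in S$, put $g_{ab}=Z_a^\top G_SZ_b$ and $w_a=(1+g_{aa})^{-1}$. The matrix $G_S$ is independent of the observations in $S$.

**Lemma A.1.** *For distinct $a,b\in S$,*
$$
g_{ab}\prec\theta,\qquad \sqrt{w_a}\,g_{ab}\prec\rho,\qquad g_{aa}\prec\tau . \tag{A.2}
$$
*If $F_1$ does not depend on $O_b$ and $F_2$ does not depend on $O_a$, then*
$$
|\mathbb E(F_1g_{ab}F_2)|\le Cn^{-1}\|F_1\|_4\|F_2\|_4 . \tag{A.3}
$$

*Proof.* For fixed $M\succeq0$, the spectral decomposition and Minkowski's inequality give $\|Z^\top MZ\|_p\le C\operatorname{tr}(M\Sigma)$. Hence $g_{aa}\prec\tau$ and $y_a:=Z_a^\top G_S\Sigma G_SZ_a\prec\theta^2$. Also $w_ay_a\le\|\Gamma_S\|w_ag_{aa}\le\|\Gamma_S\|$. Given all observations except $O_b$, the $L^p$ norm of $g_{ab}$ is at most $c_p\sqrt{y_a}$. This proves (A.2).

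Bessel's inequality gives
$$
\|\Sigma^{-1/2}\mathbb E_a(FZ_a)\|^2\le\mathbb E_aF^2 . \tag{A.4}
$$
Thus $|\mathbb E_a\mathbb E_b(F_1g_{ab}F_2)|\le\|\Gamma_S\|(\mathbb E_aF_1^2)^{1/2}(\mathbb E_bF_2^2)^{1/2}$, and (A.3) follows. ∎

The Woodbury identity gives $I-P_{SS}=(I+g_{SS})^{-1}$. For $S=\{a,b\}$, it follows that
$$
L_{ab}=g_{ab},\qquad P_{ab}=\frac{g_{ab}}{\det(I+g_{SS})},\qquad |P_{ab}-L_{ab}|\le|g_{ab}|(g_{aa}+g_{bb}). \tag{A.5}
$$
In particular, $|P_{ab}|\le|L_{ab}|$.

On the event of Assumption 3.2 for the observations outside $S$, the original inverse lies between $G_S$ and $(1+Cn^{-10})G_S$. Apply the proof of (A.2) to their difference and use (A.5). Outside an event of probability $Cn^2e^{-c_0n}$, the extra penalty changes each weight by a quantity $\prec n^{-10}\theta$. It therefore changes $Q(s)$, $Q^P$ and the two denominators by quantities $\prec n^{-9}\sigma$, which affects none of the conclusions.

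A *walk* with $N$ edges is a sequence $a_0,\dots,a_N$ in $S$ whose consecutive terms differ. Its value is
$$
(-1)^{N-1}g_{a_0a_1}w_{a_1}g_{a_1a_2}\cdots w_{a_{N-1}}g_{a_{N-1}a_N}.
$$
If $N\ge2$, split each $w$ into two square roots. Every edge then receives its own factor $\sqrt w$ from one of its ends, and we call it *weighted*. Every edge is $\prec\theta$, and a weighted edge is $\prec\rho$.

**Lemma A.2.** *Fix $M\ge2$ and distinct $a,b\in S$. The following hold up to remainders $\prec\theta\rho^M$.*

*(i) For $T\subset S\setminus\{a,b\}$, $Z_a^\top G_{S\setminus T}Z_b$ is the sum of the values of the walks from $a$ to $b$ with at most $M$ edges and interior vertices in $T$.*

*(ii) $P_{ab}$ is $w_aw_b$ times the corresponding sum with interior vertices in $S$.*

*Proof.* We have $Z_a^\top G_{S\setminus T}Z_b=g_{ab}-g_{aT}Rg_{Tb}$, where $R=(I+g_{TT})^{-1}$ and $\|R\|\le1$. Let $\mathbf w=\operatorname{diag}(w_l:l\in T)$, and let $\mathbf o$ be the off-diagonal part of $g_{TT}$. Iterating $R=\mathbf w-R\,\mathbf{ow}$ gives
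$$
R=\sum_{k=0}^{M-2}\mathbf w(-\mathbf{ow})^k+R(-\mathbf{ow})^{M-1}.
$$
The sum produces the stated walks. Each remainder term has $M+1$ edges, of which at least $M$ are weighted. For (ii), take $T=S$, use $P_{ab}=-R_{ab}$, and iterate twice more. ∎

Let $\mathsf D_i$ be the operator that sets $O_i=0$, and let $\nabla_i=1-\mathsf D_i$. Write $\mathsf D_T$ and $\nabla_T$ for products over $i\in T$. Every statistic has the decomposition
$$
F=\sum_{T\subset S}\nabla_T\mathsf D_{S\setminus T}F, \tag{A.6}
$$
whose $T$th term does not depend on the observations in $S\setminus T$. Put $h_{ab}=L_{ab}e_ae_b$ and $h_{aa}=0$.

**Lemma A.3.** *Under $H_0$, for nonrandom $|\alpha_{ab}|\le1$,*
$$
\nabla_T\sum_{a\ne b}\alpha_{ab}h_{ab}\prec\sigma n^{-|T|/2}.
$$
*Let $\Psi$ be a function of finitely many such sums divided by $\sigma$, with bounded derivatives of orders zero to three. Then $\nabla_T\Psi\prec n^{-|T|/2}$ for $|T|\le3$. Both statements persist after deleting a bounded number of observations.*

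*Proof.* Let $U$ be disjoint from $\{a,b\}$. Apply Lemma A.2(i) with $S=U\cup\{a,b\}$ and $M=|U|+2$ to each term of $\nabla_UL_{ab}$. The alternating sum retains only walks that visit every vertex of $U$, so $\nabla_UL_{ab}\prec\theta n^{-|U|/2}$. Since $\nabla_ah_{ab}=\nabla_bh_{ab}=h_{ab}$, for every $U$ we obtain
$$
\nabla_Uh_{ab}\prec\sigma n^{-|U\cup\{a,b\}|/2}. \tag{A.7}
$$
Moreover, $\mathbb E_a\nabla_Uh_{ab}=\mathbb E_b\nabla_Uh_{ab}=0$ by orthogonality. Deleting other observations only enlarges $S$.

For even $p$, expand the $p$th moment into terms $\mathbb E\prod_{r=1}^p\nabla_Th_{a_rb_r}$. Let $\mathcal J$ be the set of indices outside $T$ that occur in these pairs, and let $\mathcal J_1$ contain those occurring once. Decompose the $r$th factor by (A.6) over $\mathcal J_1\setminus\{a_r,b_r\}$, and call the chosen subset $U_r$.

If an index in $\mathcal J_1$ lies in no $U_r$, integrating over it gives zero. Otherwise, every index in $\mathcal J$ lies in at least two of the sets $U_r\cup\{a_r,b_r\}$. By (A.7), the term is then at most $C\sigma^pn^{-p|T|/2-|\mathcal J|}$. There are $O(n^j)$ terms with $|\mathcal J|=j$, which proves the first claim.

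For the second, let $F$ be the vector of normalized sums, and write $\Psi=f(F)$. For $x\in[0,1]^T$ put
$$
F(x)=\sum_{U\subset T}\Big(\prod_{i\in U}x_i\Big)\nabla_U\mathsf D_{T\setminus U}F .
$$
Then $\nabla_T\Psi=\int\partial_Tf\{F(x)\}\,dx$. The chain rule gives a sum over partitions of $T$, and each block $U$ contributes $\partial_UF(x)\prec n^{-|U|/2}$. ∎

**Lemma A.4.** *Let $H=(h_{ab})$, $S=\{1,2,3,4\}$ and $\mathcal V(G)=\operatorname{tr}(G\Omega G\Omega)$. Under $H_0$,*
$$
\widehat V^L=2n^2\mathcal V(G_S)+o_P(\sigma^2),\qquad \Pr(c\sigma^2\le\widehat V^L\le C\sigma^2)\to1,
$$
$$
\max_a\sum_bh_{ab}^2=o_P(\sigma^2),\qquad \mathbb E\operatorname{tr}H^4\le C\sigma^4(\eta^2+n^{-1/2}).
$$

*Proof.* Assumption 3.1 gives $c_0\Sigma\preceq\Omega\preceq C\Sigma$. By (A.1) and Jensen's inequality, $\mathbb E\mathcal V(G_S)\asymp\theta^2$. For $l\notin S$ and $G=G_{S\cup\{l\}}$, the rank-one update formula gives
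$$
0\le\mathcal V(G)-\mathcal V(G_S)\le2Z_l^\top G\Omega G\Omega GZ_l\prec\theta^2/n .
$$
The Efron–Stein inequality therefore yields $\operatorname{Var}\mathcal V(G_S)\le C\theta^4/n$.

For distinct $a,b\in S$, Lemma A.2 gives $L_{ab}-g_{ab}\prec\theta n^{-1/2}$. Hence
$$
\mathbb Eh_{12}^2=\mathbb E\mathcal V(G_S)+O(\theta^2n^{-1/2}),\qquad \mathbb Eh_{12}^2h_{34}^2=\mathbb E\mathcal V(G_S)^2+O(\theta^4n^{-1/2}).
$$
Overlapping pairs contribute $O(n^3\theta^4)$ to the variance of $\widehat V^L$, so that variance is $O(\sigma^4n^{-1/2})$. This proves the first line of the lemma.

The maximum is controlled by $\sum_bh_{ab}^2\prec\sigma^2/n$ and a union bound. Finally,
$$
\mathbb Eh_{12}h_{23}h_{34}h_{41}=\mathbb E\operatorname{tr}(G_S\Omega)^4+O(\theta^4n^{-1/2})\le C\theta^4(\eta^2+n^{-1/2}),
$$
and terms of $\operatorname{tr}H^4$ with a repeated index contribute $O(n^3\theta^4)$. ∎

We represent a product of two walks by the multigraph of their edges. A *leaf* is a vertex of degree one. If $|S|=4$ and the walks have four distinct endpoints, all degrees are odd. A graph with $N$ edges and $\ell$ leaves then satisfies $2N\ge\ell+3(4-\ell)$, that is,
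$$
N\ge6-\ell . \tag{A.8}
$$
Below we use Lemma A.2 with $M=6$. The remainders then satisfy all the required bounds by Hölder's inequality.

### A.3 Proof of Theorem 3.1

It suffices to show that changing one coordinate of $t$ changes the expectation by $O(n^{-3/2})$. Take this to be the first coordinate, and absorb the current signs into $s^1,\dots,s^B$. Write $Q(s^b)=\mathsf D_1Q(s^b)+I_b+J_b$, where
$$
I_b=2\sum_{l\ne1}s_1^bs_l^bh_{1l},\qquad J_b=\sum_{j\ne k;\ j,k\ne1}s_j^bs_k^b\nabla_1h_{jk}.
$$
The sign change replaces $I_b$ by $-I_b$ and leaves the other two terms fixed. By Lemma A.3, $I_b,J_b\prec\sigma n^{-1/2}$.

Expand $f$ at $(\mathsf D_1Q(s^b)/\sigma)_{b\le B}$. The difference of the two expectations is
$$
\frac2\sigma\sum_b\mathbb E(I_b\,\partial_bf)+\frac2{\sigma^2}\sum_{b,b'}\mathbb E(I_bJ_{b'}\,\partial_{bb'}f)+O(n^{-3/2}).
$$
The derivatives do not depend on $O_1$, and $\mathbb E_1I_b=0$, so the first sum vanishes. Put $\Psi=\partial_{bb'}f$. It remains to show, for distinct $1,j,k,l$, that
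$$
|\mathbb E(\Psi h_{1j}\nabla_1h_{jk})|\le C\theta^2n^{-3/2},\qquad |\mathbb E(\Psi h_{1l}\nabla_1h_{jk})|\le C\theta^2n^{-5/2}. \tag{A.9}
$$
Indeed, there are $O(n^2)$ terms of the first kind and $O(n^3)$ of the second, and $\theta^2n^{1/2}=\sigma^2n^{-3/2}$.

*Three indices.* With $S=\{1,j,k\}$, we have exactly
$$
h_{1j}\nabla_1h_{jk}=-e_1e_j^2e_kw_1\big(g_{1j}^2g_{1k}-w_kg_{1k}^2g_{kj}g_{1j}\big).
$$
The first term is annihilated by $\mathbb E_k$, so there we may replace $\Psi$ by $\nabla_k\Psi\prec n^{-1/2}$. Applying (A.3) to $g_{1k}$ gives $C\theta^2n^{-3/2}$. In the second term, apply (A.3) to $g_{1j}$ and use $w_kg_{kj}\prec n^{-1/2}$. This gives the same bound.

*Four indices.* Take $S=\{1,j,k,l\}$. The expansion of $h_{1l}$ consists of walks from $1$ to $l$. That of $\nabla_1h_{jk}$ consists of walks from $j$ to $k$ that visit $1$. Each product graph is therefore connected, and vertex $1$ is not a leaf.

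Decompose $\Psi=\sum_{T\subset\{j,k,l\}}\Psi_T$ by (A.6). Lemma A.3 gives $\Psi_T\prec n^{-|T|/2}$. A leaf $a$ enters the product of walks and errors only through the linear factor $e_aZ_a$. Hence a term has expectation zero unless $T$ contains every leaf. For the remaining terms, (A.8) gives $N+|T|\ge6$.

At most two edges are unweighted, so each term is bounded by
$$
C\theta^2n^{-(N-2+|T|)/2}.
$$
This suffices if $N+|T|\ge7$. Otherwise, $T$ is exactly the set of leaves and $N=6-|T|$. We claim that there is then an edge $ab$ of multiplicity one with $b\notin T$.

- If there is a leaf $a$, take its edge. Its neighbor $b$ is not a leaf, because the graph is connected and has four vertices.
- If there is no leaf, then $T$ is empty and every degree is three. A vertex with no edge of multiplicity one would carry a triple edge. That edge would form a component, contradicting connectedness.

No factor other than $g_{ab}$ depends on both $O_a$ and $O_b$, so (A.3) applies. Of the other $N-1\ge2$ edges, bound two by $\theta$, including any unweighted ones, and bound the rest by $n^{-1/2}$. The term is at most
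$$
Cn^{-1}\theta^2n^{-(N-3+|T|)/2}=C\theta^2n^{-5/2}.
$$
This proves (A.9) and the theorem. ∎

### A.4 Proofs of Theorem 3.2 and Corollary 3.1

We use two facts about a multilinear quadratic form of unit variance. The influence of a variable is the sum of the squared coefficients of the monomials containing it.

- If all influences are at most $x$, the Kolmogorov distance between the laws of the form under independent random signs and under independent standard normals is at most $Cx^{1/16}$ (Mossel et al., 2010, Theorem 2.1).
- The Gaussian version assigns probability at most $C\sqrt x$ to every interval of length $x$ (Carbery and Wright, 2001).

Let $s^0,\dots,s^B$ be independent uniform sign vectors. Applying these facts conditionally on the data and using Lemma A.4, we obtain
$$
\limsup_n\Pr\{|Q(s^1)-Q(s^0)|\le x\sigma\}\le C\sqrt x . \tag{A.10}
$$
Put $\mathcal E(x)=\Pr\{Q(s^b)\ge Q(s^0)+x\sigma\text{ for }1\le b\le B\}$. By exchangeability, $\mathcal E(x)\le1/(B+1)\le\mathcal E(-x)$ for $x>0$.

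Now $\mathbb Ep_L^B=\Pr\{Q(s^b)\ge Q^L\text{ for }1\le b\le B\}$. Apply Theorem 3.1, conditionally on the signs, to $(\mathbf 1,s^1,\dots,s^B)$ with $t=s^0$. Smooth upper and lower approximations of the indicator give
$$
\mathcal E(x)-o(1)\le\mathbb Ep_L^B\le\mathcal E(-x)+o(1). \tag{A.11}
$$
By (A.10), letting $x\downarrow0$ shows that $\mathbb Ep_L^B\to1/(B+1)$ for every $B$. Thus $p_L$ converges to the uniform law.

If $\eta\to0$, Lemma A.4 gives $\|H\|/\|H\|_F\to0$ in probability. The standardized Gaussian form is then a sum of centered $\chi_1^2$ variables with vanishing coefficients, so it is asymptotically normal. Hence $p_L=1-\Phi(\mathrm{LAR})+o_P(1)$. This proves Theorem 3.2.

For the corollary, let $\lambda_0=\operatorname{tr}\Sigma$. Chebyshev's inequality gives $\hat\lambda/\lambda_0\to1$ in probability. For $\lambda\in[\lambda_0/2,2\lambda_0]$, Proposition 3.1 applies uniformly and $\sigma$ varies by a bounded factor. Also $\|\Sigma_\lambda^{1/2}G_S\Sigma_\lambda^{1/2}\|\le1+2n$ without the extra penalty, so we omit that penalty here.

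Let $\partial=\lambda\,d/d\lambda$. Since $0\preceq-\partial G_S\preceq G_S$, the first two bounds in (A.2) hold for $\partial g_{ab}$. Further, $|\partial w_a|\le w_a$, and $\|\partial R\|\le1$ for the matrix $R$ of Lemma A.2. Differentiating that expansion shows that $\partial h_{ab}$ satisfies (A.7). It is also centered in $O_a$ and in $O_b$.

The proof of Lemma A.3 now gives $\partial Q(s)\prec\sigma$, and directly $\|\partial H\|_F\prec\sigma$. Integrating in $\log\lambda$, the largest change in $Q(s)$ or $\|H\|_F$ over $|\log(\lambda/\lambda_0)|\le x$ has expectation at most $Cx\sigma$. Replacing $\lambda_0$ by $\hat\lambda$ thus changes these quantities by $o_P(\sigma)$. This preserves (A.11) and the normal limit. ∎

### A.5 Proof of Theorem 3.3

Put $r_{ab}=(P_{ab}-L_{ab})e_ae_b$. By (A.5), $r_{12}\prec\tau\theta$, so the two denominators differ by $O_P(\tau\sigma)$. In view of Lemmas A.3–A.4, it suffices to prove $\mathbb E(\sum r_{ab})^2=o(\sigma^2)$. This follows from
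$$
\mathbb Er_{12}r_{13}=o(\theta^2/n),\qquad \mathbb Er_{12}r_{34}=o(\theta^2/n^2). \tag{A.12}
$$

Expand both factors by Lemma A.2, with $S$ the set of indices involved. A leaf $a$ enters through $e_aZ_a$, which integrates to zero, or through $w_ae_aZ_a$. The latter integrates to
$$
\tilde m=-\mathbb E_a\{(1-w_a)e_aZ_a\}.
$$
By (A.4), $\|\Sigma^{-1/2}\tilde m\|\prec\tau$. Integrating out a leaf therefore replaces its edge by a quantity $\prec\nu:=\tau\eta\theta$. An edge joining two leaves integrates to a quantity $\prec\tau\nu=\Delta\theta/n$. We will use
$$
\theta^2\le\tau/n,\qquad \nu\le\tau/n,\qquad \nu^2\le\Delta\theta^2/n .
$$

For $r_{12}r_{13}$, a graph with two edges has two leaves, and a graph with three edges has a leaf. The total is at most
$$
C(\nu^2+\nu\theta^2+\theta^4)\le C(\Delta+\tau)\theta^2/n .
$$

For $r_{12}r_{34}$, a disconnected graph factorizes conditionally on $G_S$. Each component has either one edge or at least three, and so contributes a factor $\prec(\Delta+\tau)\theta/n$. A connected graph has $\ell\le3$ leaves. By (A.8), it contributes at most $C\nu^\ell\theta^{6-2\ell}$. This is at most $C\tau^2\theta^2/n^2$ if $\ell\le2$, and at most $C\tau\Delta\theta^2/n^2$ if $\ell=3$. Thus (A.12) holds. ∎

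### A.6 Proofs of Theorem 3.4 and Corollary 3.2

Assumption 3.2 follows from Proposition 3.1, using $\xi^2\ge1/2$ when $\limsup K/n<1$. In this design,
$$
\tau=\frac K{n+\lambda}=O(1),\qquad \sigma=\frac{n\sqrt K}{n+\lambda}.
$$
The extra penalty is scalar, and we absorb it into $\lambda$.

Let $\Xi=\operatorname{diag}(\xi_i)$ and $e=(e_1,\dots,e_n)^\top$. The first column of $\mathbf Z$ is $\Xi e$. Let $P^0$ be the hat matrix of the other columns, and put $M=I-P^0$. Then $e\sim N(0,I_n)$ is independent of $(\Xi,M)$, and
$$
P=P^0+\frac{yy^\top}{d},\qquad y=M\Xi e,\qquad d=\lambda+e^\top\Xi M\Xi e .
$$
Here $d^{-1}=(G_\emptyset)_{11}\prec(n+\lambda)^{-1}$, and $d\le3(n+\lambda)$ with probability tending to one. Each $y_i$ is conditionally normal with variance at most two. Hence $\sum_iy_i^2e_i^2/d=O_P(\sigma/\sqrt K)$, and
$$
Q^P=Q^{P^0}+\frac{(e^\top M\Xi e)^2}{d}+o_P(\sigma),\qquad (\widehat V^P)^{1/2}=(\widehat V^{P^0})^{1/2}+o_P(\sigma). \tag{A.13}
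$$

Conditionally on $(\Xi,M)$, we have $e^\top M\Xi e=\operatorname{tr}(M\Xi)+O_P(\sqrt n)$. Removing observation $i$ changes this trace by $\sum_j\xi_jM_{ij}^2/M_{ii}$, whose absolute value is at most $\sqrt2$ because $M^2\preceq M$. By the Efron–Stein inequality, the trace has variance $O(n)$.

Next, $M_{ii}=(1+\xi_i^2q_i)^{-1}$. Here $q_i$ is the quadratic form of the last $K-1$ covariates of unit $i$ in the corresponding leave-one-out inverse Gram matrix. It is independent of $\xi_i$, and (A.1) gives $\mathbb Eq_i\ge c\tau$ and $q_i\prec\tau$. With $\varphi(q)=(1+2q)(1+q/2)$, direct calculation and the Cauchy–Schwarz inequality give
$$
-\mathbb E(\xi_iM_{ii})=\frac1{\sqrt2}\,\mathbb E\frac{q_i}{\varphi(q_i)}\ge\frac{(\mathbb Eq_i)^2}{\sqrt2\,\mathbb E\{q_i\varphi(q_i)\}}\ge c\tau .
$$
If $\liminf\Delta>0$, then $n\tau^2=\Delta\sqrt K\to\infty$. So the mean of the trace dominates the fluctuations, and with probability tending to one,
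$$
Q^P-Q^{P^0}\ge\frac{cn^2\tau^2}{n+\lambda}=c\Delta\sigma . \tag{A.14}
$$

By independence and (A.5), $\mathbb E(Q^{P^0})^2=\mathbb E\widehat V^{P^0}\le C\sigma^2$. Together with (A.13)–(A.14), this proves (ii).

For (i), it remains to consider subsequences along which $\Delta$ is bounded. Then $\tau^2=\Delta\sqrt K/n\to0$. Let $L^0$ be the leave-two-out weights for the last $K-1$ IVs. Independence and (A.5) show that the numerators for $P^0$ and $L^0$ differ by $O_P(\tau\sigma)$, as do their denominators. By Theorem 3.2, $Q^{P^0}/(\widehat V^{P^0})^{1/2}\xrightarrow{d}N(0,1)$. By Lemma A.4 and (A.13)–(A.14), RJAR exceeds this ratio by at least $c\Delta-o_P(1)$. This proves (i).

Finally, let $K\asymp n$ and $\lambda\in[n/C,Cn]$. For each such sequence, (A.14) gives $Q^P\ge cn$ with probability tending to one, with a common $c>0$. Since $|dQ^P/d\log\lambda|\le\|e\|^2$, a finite grid makes the bound uniform in $\lambda$. Also $\widehat V^P\le2n\max_ie_i^4$ for all $\lambda$. Thus RJAR diverges uniformly over the interval, which proves the last assertion.

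In Corollary 3.2, $\Delta\to0$ implies $\tau\to0$, and $\eta=K^{-1/2}\to0$. Sufficiency follows from Theorems 3.2 and 3.3. Necessity follows from Theorem 3.4 along a subsequence. When $\lambda=0$, the statistic is invariant under nonsingular linear transformations of $Z$. ∎

### A.7 Proof of Theorem 3.5

Put $r_{ab}=L_{ab}(e_ae_b-u_au_b)$ and $\mathcal R=\sum_{a\ne b}r_{ab}$. Then $Q^L=Q_u+\mathcal R$, where $Q_u$ is computed from $u$ and obeys the null results. Note that $e_ae_b-u_au_b\prec\sqrt\psi$.

Let
$$
\kappa_S=m^\top G_Sm,\qquad \kappa=\mathbb E\kappa_{\{1,2\}}=\mathbb Er_{12},\qquad \nu^2=\|A\|\delta/n^3 .
$$
Since $\delta\le n\psi$, we have $\nu\le C/n$. The bounds leading to (A.1) give
$$
n^2\kappa\ge\{1-o(1)\}\delta,\qquad \kappa_S\prec\delta/n^2,\qquad m^\top G_SZ_b\prec\nu\quad(b\in S).
$$
Deleting one observation changes $\kappa_S$ by a quantity $\prec\nu^2$. By the Efron–Stein inequality,
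$$
\|\kappa_S-\kappa\|_2\le C\sqrt n\,\nu^2,\qquad |\mathbb E\kappa_S^2-\kappa^2|\le C\nu^2/n . \tag{A.15}
$$

Expand products of the $r_{ab}$ into walks. A leaf now integrates to $m$ or to zero, so its edge becomes $\prec\nu$. For $r_{12}r_{13}$, the graphs with two, three, and at least four edges give
$$
|\mathbb Er_{12}r_{13}|\le C(\nu^2+\nu\theta n^{-1/2}+\psi\theta^2/n).
$$
For $r_{12}r_{34}$, the only disconnected graph contributes $\mathbb E\kappa_S^2$. A connected graph has at most one unweighted edge and, by (A.8), at least $6-2\ell$ edges that meet no leaf. Its contribution is therefore at most

- $C\psi\theta^2/n^2$ if $\ell=0$;
- $C\nu^\ell\theta n^{-(5-2\ell)/2}\le C\nu\theta n^{-3/2}$ if $\ell=1$ or $2$;
- $C\nu^3\le C\nu^2/n$ if $\ell=3$, in which case the graph is a star.

Combining these bounds with $\mathbb Er_{12}^2\le C\psi\theta^2$ and (A.15) yields
$$
\operatorname{Var}\mathcal R\le C\big\{\psi\sigma^2+\sigma(\|A\|\delta)^{1/2}+\|A\|\delta\big\}. \tag{A.16}
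$$

*(i)* Since $\|A\|\le\sigma=o(\delta)$, (A.16) and $Q_u\prec\sigma$ give $Q^L\ge\{1-o_P(1)\}\delta$. Also $\widehat V^L=O_P(\sigma^2)$, so $\mathrm{LAR}\to\infty$. Chebyshev's inequality gives $p_L\le\mathrm{LAR}^{-2}$ when $\mathrm{LAR}>0$.

*(ii)* Now $\|A\|\delta=O(\eta\sigma^2)$. Thus (A.15)–(A.16) give $\mathcal R=n^2\kappa_\emptyset+o_P(\sigma)$. Replacing $e$ by $u$ changes the denominator by $O_P(\sqrt\psi\,\sigma)$. Apply Theorem 3.2 and Lemma A.4 to $Q_u$.

*(iii)* Here $\theta^2\le\tau/n=O(1/n)$. Put $\bar w=(1+\mathbb E\operatorname{tr}\Gamma_\emptyset)^{-1}$, which is bounded away from zero. Gaussianity gives $\|g_{aa}-\operatorname{tr}\Gamma_S\|_2\le C\theta$. Deleting one observation changes $\operatorname{tr}\Gamma_S$ by a quantity $\prec1/n$. By the Efron–Stein inequality, $w_a-\bar w\to0$ in $L^2$, and hence in every $L^p$.

Lemma A.2 then gives $\|P_{12}-\bar w^2L_{12}\|_p=o(\theta)$. Consequently,
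$$
(\widehat V^P)^{1/2}=\bar w^2(\widehat V^L)^{1/2}+o_P(\sigma),\qquad \sum_{a\ne b}P_{ab}u_au_b=\bar w^2Q_u+o_P(\sigma),
$$
where the second relation uses that $u$ is centered and independent of $Z$.

It remains to treat $r'_{ab}=P_{ab}(e_ae_b-u_au_b)$. A leaf now integrates to zero or to $\tilde m=\Sigma^{1/2}J\Sigma^{1/2}\zeta$, where
$$
J=\Sigma^{-1/2}\mathbb E_a(w_aZ_aZ_a^\top)\Sigma^{-1/2}.
$$
By Gaussian symmetry, $J$ is diagonal in an eigenbasis of $\Gamma_S$. Moreover, $0\preceq J\preceq I$ and $\|J-\bar wI\|\to0$ in every $L^p$. Hence $\tilde m^\top G_SZ_b\prec\nu$ and
$$
\|\tilde m^\top G_S\tilde m-\bar w^2\kappa\|_2=o(\sigma/n^2).
$$
All the bounds above for connected graphs therefore persist. A walk that joins two vertices, stays on them, and has more than one edge has at least three edges. It contributes a factor $\prec\sqrt\psi\,\theta/n=o(\sigma/n^2)$. Thus $\sum r'_{ab}$ has mean $\bar w^2n^2\kappa+o(\sigma)$ and second moment $(\bar w^2n^2\kappa)^2+o(\sigma^2)$. It follows that $Q^P=\bar w^2Q^L+o_P(\sigma)$, which proves (iii). ∎

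### A.8 Proof of Theorem 3.6

Consider any sequence of models in $\mathcal G_n(\mu)$. Then $\sigma=\sqrt K$, $\Omega=\Sigma$, and Theorem 3.5(ii) applies. The variable $m^\top(\mathbf Z^\top\mathbf Z)^{-1}m$ has the law of $\psi/\chi^2_{n-K+1}$. The Marchenko–Pastur law and convergence of the extreme eigenvalues (Bai and Silverstein, 2010) give $n^2\operatorname{tr}(\Gamma_S^2)/K\to(1-\gamma)^{-3}$. By Lemma A.4, applied to $u$, we get $\widehat V^L/K\to2(1-\gamma)^{-3}$ in probability. The shift in Theorem 3.5(ii) therefore tends to $\mu\sqrt{(1-\gamma)/2}$, proving (3.2).

For the bound we use the prior of Kiefer and Schwartz (1965). Draw $y\in\mathbb R^K$ with density proportional to $(1+\|y\|^2)^{-n/2}$, and set
$$
\Sigma=(I+yy^\top)^{-1},\qquad \zeta=\omega y,\qquad \omega^2=\mu/\sqrt K .
$$
Then $\psi/\omega^2$ has the $\mathrm{Beta}\{K/2,(n-K)/2\}$ law. Hence $n\psi/\sqrt K=\mu+O_P(K^{-1/2})$, and the prior mass of $\mathcal G_n(\mu)$ tends to one.

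As a function of $y$, the likelihood of $\mathbf Z$ is proportional to $(1+\|y\|^2)^{n/2}\exp(-\|\mathbf Zy\|^2/2)$. Thus $y\mid\mathbf Z\sim N\{0,(\mathbf Z^\top\mathbf Z)^{-1}\}$, and under the alternative mixture,
$$
e\mid\mathbf Z\sim N(0,I+\omega^2P).
$$
For the null mixture, use the same prior on $\Sigma$ and take $e\mid\mathbf Z\sim N\{0,(1+\omega^2K/n)I\}$.

In both mixtures put $X_i=(e_i-\epsilon_i)/(\beta_1-\beta_0)$ and $Y_i=X_i\beta_0+e_i$, with independent standard normal $\epsilon_i$. These are Gaussian models with $\beta=\beta_1$ and $\beta=\beta_0$, respectively, and $X$ carries no further information for distinguishing the mixtures.

Diagonalize $P$, and write the ratios of the alternative to the null variances as $1+x_i$. Then
$$
\max_i|x_i|\to0,\qquad \frac12\sum_ix_i^2=\frac{\omega^4K(1-K/n)}{2(1+\omega^2K/n)^2}\to d^2:=\frac{\mu^2(1-\gamma)}2 .
$$
The log-likelihood ratio therefore converges to $N(-d^2/2,d^2)$ under the null mixture and to $N(d^2/2,d^2)$ under the alternative mixture. By the Neyman–Pearson lemma, the limiting average power is at most $\Phi\{-z(\alpha)+d\}$. The same bound holds for the worst-case power. ∎
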